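# Necessary and Sufficient Bandwidth Conditions for Varying Coefficient Estimators over Classes of Heavy-Tailed Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We find all shrinking bandwidth ranges on which the kernel least squares estimator of a varying coefficient model is uniformly consistent for every law in a given moment class. The data are i.i.d., the kernel is nonnegative, compactly supported and of VC type, the coefficients are Hölder continuous, and the design is nondegenerate. The regressors may have infinite variance or infinite mean. With two or more regressors, two conditional moments and Lipschitz coefficients, such a range exists exactly when the smoothing variable has dimension at most four.

## 1 Introduction

We study the varying coefficient regression of Hastie and Tibshirani (1993), in the form

$$Y_i=X_i^\top\beta(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

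where the $(Y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ are independent copies of $(Y,X,Z)$. The estimator of Li et al. (2002) is

$$\hat\beta_h(z)=S^{-1}\sum_{i=1}^nK_iX_iY_i,\qquad S=\sum_{i=1}^nK_iX_iX_i^\top,\qquad K_i=K\Big(\frac{z-Z_i}{h^{1/d}}\Big).$$

The Moore–Penrose inverse is used if $S$ is singular. Given a compact set $I\subset\mathbb R^d$ with nonempty interior and sequences $0<a_n\le b_n\to0$, we ask when

$$\Delta_n:=\sup_{a_n\le h\le b_n}\ \sup_{z\in I}|\hat\beta_h(z)-\beta(z)|\to0.\tag{1.2}$$

This property allows the bandwidth to be chosen from the data.

Escanciano and Jacho-Chávez (2009) proved (1.2) almost surely (a.s.) for $a_n=c(\log n/n)^{1-2/m}$, when $XX^\top$ and $XY$ have bounded conditional moments of order $m>2$. Thus $X$ needs more than four moments. They apply results of Einmahl and Mason (2005) and Dony et al. (2006) to the two factors of $\hat\beta_h$ separately. For such kernel averages, Dony and Einmahl (2009) obtained optimal results at a fixed point, and Varron and Van Keilegom (2012) obtained exact constants. Any argument that needs $S/(nh)$ to converge, however, excludes regressors with infinite variance.

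We treat the estimator as a least squares fit instead. Suppose that $K\ge0$, that $\beta$ is $\alpha$-Hölder, and that $|X|$ and

$$U=|\varepsilon|\min(|X|,|\varepsilon|)$$

have bounded conditional moments of orders $q>0$ and $s\in(1,\infty)$ respectively. Let $p\ge2$ and impose the regularity conditions of Section 2. Theorem 2 shows that (1.2) holds in probability for every such law if and only if

$$\liminf_n n^{1-1/s}a_n>0\qquad\text{and}\qquad\limsup_n\sup_{a_n\le h\le b_n}n^{2-q}h^{1-q+2q\alpha/d}<\infty.\tag{1.3}$$

The same conditions characterize a.s. convergence, except when $q=2$ and $d=4\alpha$. In that case, if $na_n$ is nondecreasing and $b_n$ is nonincreasing, the exact additional requirement is that $b_n/a_n$ be bounded. We also settle the case $p=1$ and models with an intercept.

The first condition in (1.3) controls single large errors. The truncation behind it is classical in kernel regression (see Mack and Silverman, 1982). The second condition appears to be new. One large regressor cannot substantially magnify the smoothing bias, but two in the same kernel window can, even if $\varepsilon=0$. The condition rules out such pairs.

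Several ingredients have precedents. Chamberlain and Leamer (1976) studied how matrix-weighted averages can leave the convex hull of the averaged vectors. Phillips and Wang (2023) showed that the randomness of the bias term matters when the regressors are integrated. Lower bounds for Gram matrices are known to need little integrability (Koltchinskii and Mendelson, 2015; Oliveira, 2016). We also use the truncation method of Fuk and Nagaev (1971), and the principle from Mori (1976) that deleting the largest summand squares the relevant tail probability.

## 2 Theoretical Framework

Write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Fix $\eta>0$, and let $J$ be the closed $\eta$-neighbourhood of $I$ in the maximum norm. The *window* at $(z,h)$ is $z+h^{1/d}[-1/2,1/2]^d$. The probability space is complete. Positive constants $c,C$ may change from line to line.

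For a function $\psi$ of $(Y,X,Z)$, write $\psi\in\mathcal M_t$ if $\sup_{z\in J}E[|\psi|^t\mid Z=z]<\infty$. Write $\psi\in\mathcal M_\infty$ if $\psi1\{Z\in J\}$ is a.s. bounded.

**Assumption (K).** The kernel $K$ is bounded and Borel, vanishes outside $[-1/2,1/2]^d$, and integrates to one. The class $\mathcal K=\{K((z-\cdot)/h^{1/d}):z\in\mathbb R^d,\ h>0\}$ is pointwise measurable and of VC type. The latter means that its $L_2(Q)$ covering numbers at radius $\epsilon\|K\|_\infty$ are at most $C_0\epsilon^{-\nu_0}$, for all probability measures $Q$ and all $0<\epsilon<1$.

**Assumption (D).** For given $q>0$, $1<s\le\infty$ and $0<\alpha\le1$:

1. On $J$, the vector $Z$ has a density bounded away from zero and infinity, and $|\beta(z)-\beta(z')|\le C|z-z'|^\alpha$.
2. For some $R_0$, the smallest eigenvalue of $E[XX^\top1\{|X|\le R_0\}\mid Z=z]$ is bounded away from zero on $J$.
3. As $R\to\infty$, $\mu_R:=\sup_{z\in J}|E[X\varepsilon1\{|X|\le R\}\mid Z=z]|\to0$.
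4. $|X|\in\mathcal M_q$ and $U\in\mathcal M_s$.

The expectation in (D3) exists because $|X\varepsilon|1\{|X|\le R\}\le U+R^2$. Condition (D3) holds if $E[\varepsilon\mid X,Z]=0$. It also holds if $E[X\varepsilon\mid Z]=0$ and $|X\varepsilon|\in\mathcal M_t$ for some $t>1$. Note that $U=\min(|X\varepsilon|,\varepsilon^2)$, so bounded errors give $s=\infty$ whatever the tails of $X$.

For $r,\theta>0$, put

$$y(n,h)=nh^{1-\theta},\qquad\Lambda(n,h)=n^2h\,y(n,h)^{-2r}.$$

The bandwidth conditions are

$$\liminf_n n^{1-1/s}a_n>0\ \text{ if }s<\infty,\qquad na_n/\log n\to\infty\ \text{ if }s=\infty,\tag{A}$$

$$\limsup_n\sup_{a_n\le h\le b_n}\Lambda(n,h)<\infty.\tag{B}$$

We call $(r,\theta)=(1,1/2)$ *critical*. In this case $\Lambda\equiv1$, and we shall also use

$$na_n\text{ is nondecreasing and }b_n\text{ is nonincreasing}.\tag{M}$$

The following standard inequality combines Talagrand's concentration theorem with the moment bound for VC type classes.

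**Theorem 1** (Talagrand, 1996; Giné and Guillou, 2001). *Let $V_1,\dots,V_n$ be i.i.d. Let $\mathcal G$ be a pointwise measurable class that is bounded by $B$ and of VC type for the envelope $B$. Suppose $Eg(V_1)^2\le\sigma^2\le B^2$ on $\mathcal G$. For $x\ge\log(2B/\sigma)$, with probability at least $1-e^{-x}$,*

$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\{g(V_i)-Eg(V_i)\}\Big|\le C(\sigma\sqrt{nx}+Bx),$$

*where $C$ depends only on the VC constants.*

We next set up a discretization. Suppose that $Z$ has a bounded density on $J$ and that $na_n\to\infty$. Discard finitely many $n$, so that $1/n\le a_n\le b_n\le\min\{1,(2\eta)^d\}$. Round $n$ and $h\in[a_n,b_n]$ up to integer powers of two, $N$ and $H$, and let $\mathcal D$ be the set of resulting pairs. On $\mathcal D$ we have $1/N\le H\le1$, and $H\to0$ uniformly as $N\to\infty$. Rounding changes $y$ and $\Lambda$ by bounded factors.

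Let $\mathcal Q_H$ consist of the nonempty sets $J\cap H^{1/d}(j+[0,2]^d)$, $j\in\mathbb Z^d$. There are at most $C/H$ of them, each has $P(Z\in Q)\le CH$, and no point lies in more than $3^d$ of them. Each window under consideration with $h\le H$ lies in one of them.

For a nonnegative function $\xi$ of $(Y,X,Z)$ and $u>0$, set

$$\Sigma_Q=\sum_{i\le N}\min(\xi_i,u)1\{Z_i\in Q\},\qquad v_Q=NE\big[\min(1,\xi^2/u^2)1\{Z\in Q\}\big].$$

Bennett's inequality gives, for $k\ge1$,

$$P(\Sigma_Q>E\Sigma_Q+ku)\le(ev_Q/k)^k.\tag{2.1}$$

**Lemma 2.1.** *Assume (K) and (A). Let $Z$ have a bounded density on $J$, and let $\psi\in\mathcal M_s$. Then*

$$\sup_{a_n\le h\le b_n}\sup_{z\in I}\frac1{nh}\Big|\sum_{i=1}^n\{K_i\psi_i-E(K_i\psi_i)\}\Big|\to0\quad\text{a.s.}$$

*Proof.* First let $\psi\in\mathcal M_\infty$. For each dyadic $H\in[1/n,1]$, apply Theorem 1 with $x=3\log n$ to those functions $\psi1\{Z\in J\}f(Z)$, $f\in\mathcal K$, whose second moment is less than $CH$. By Borel–Cantelli, the supremum in the lemma is a.s. $O(\{\log n/(na_n)\}^{1/2})$.

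For $s<\infty$, this handles $\psi1\{|\psi|\le R\}$. Put $\xi=|\psi|1\{|\psi|>R,\ Z\in J\}$ and $u=\delta NH$, with $\delta>0$. Then $E\Sigma_Q\le CNHR^{1-s}$. Since $NH\ge cN^{1/s}$,

$$v_Q\le C_\delta(NH)^{1-\min(s,2)}\le C_\delta N^{-\epsilon},$$

where $\epsilon>0$ depends only on $s$. Take $k\ge2/\epsilon$. There are $O(N)$ pairs $(H,Q)$ for each $N$, so the probabilities (2.1) are summable.

Also $\max_{i\le N}\xi_i=o(N^{1/s})$ a.s., because $E\xi^s<\infty$. Truncation at $u$ is therefore eventually inactive. Hence, a.s. for large $n$, both $(nh)^{-1}\sum|K_i|\xi_i$ and its expectation are at most $C(R^{1-s}+k\delta)$, uniformly in $z$ and $h$. Let $\delta\to0$ and $R\to\infty$. ∎

Let $T_n(z,h)$ be the sum of the $\xi_i$, $i\le n$, for which $Z_i$ lies in the window at $(z,h)$, after one largest term has been deleted. Empty sums are zero.

**Lemma 2.2.** *Let $Z$ have a bounded density on $J$, and let $0\le\xi\in\mathcal M_r$. Assume $na_n\to\infty$ and (B). Then*

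$$\sup_{a_n\le h\le b_n}\sup_{z\in I}\frac{T_n(z,h)}{y(n,h)}\to0$$

*in probability. The convergence is almost sure if $(r,\theta)$ is not critical. In the critical case it is almost sure if (M) holds and $b_n/a_n$ is bounded.*

*Proof.* Set $\xi=0$ when $Z\notin J$. Fix $0<\delta<1$; constants may depend on $\delta$. For $(N,H)\in\mathcal D$, write $y=y(N,H)\ge1$ and take $u=\delta y$.

*Truncated sums.* Put $\bar r=\min(r,1)$ and $\tau=\min(\theta,1/2)$. The quantity $NHy^{-\bar r}$ equals $H^\theta$ if $r\ge1$, and $(H\Lambda)^{1/2}$ if $r<1$. Therefore

$$NHy^{-\bar r}\le CH^\tau.\tag{2.2}$$

Since $\min(\xi,u)\le y^{1-\bar r}\xi^{\bar r}$, it follows that $E\Sigma_Q\le CH^\tau y$ and $v_Q\le E\Sigma_Q/u\le CH^\tau$. Bounded overlap and (2.2) also give

$$\sum_Qv_Q\le CH^{-1}y^{\bar r}E\min(1,\xi^2/y^2).$$

For fixed $H$, the values of $y$ lie in a geometric progression with ratio two. Along such a progression, $\sum_yy^{\bar r}\min(1,x^2/y^2)\le Cx^{\bar r}$ for all $x\ge0$. Choose $k$, independent of $\delta$, with $\tau(k-1)\ge2$. Then

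$$\sum_{(N,H)\in\mathcal D}\sum_Qv_Q^k\le C\,E\xi^{\bar r}\sum_HH^{\tau(k-1)-1}<\infty.$$

By (2.1), a.s. for all large $N$ and all corresponding $H$ and $Q$,

$$\Sigma_Q\le(CH^\tau+k\delta)y.\tag{2.3}$$

*Pairs of large terms.* Let $E_{N,H}$ be the event that some $Q\in\mathcal Q_H$ contains $Z_i$ for two indices $i\le N$ with $\xi_i>\delta y$. The conditional Markov inequality yields

$$P(E_{N,H})\le N^2\sum_QP(\xi>\delta y,\ Z\in Q)^2\le C\Lambda(N,H)\,y^rP(\xi>\delta y).\tag{2.4}$$

Outside $E_{N,H}$ we have $T_n(z,h)\le\Sigma_Q$, for any $Q$ containing the window. In view of (2.3), it remains to exclude these events.

Let $\mathcal D_m=\{(N,H)\in\mathcal D:2^m\le y<2^{m+1}\}$ and $t_m=2^{mr}P(\xi>\delta2^m)$, for $m\ge0$. Since $E\xi^r<\infty$, we have $\sum t_m<\infty$. Thus (2.4) is summable over $\mathcal D$ provided that

$$\sup_m\sum_{\mathcal D_m}\Lambda(N,H)<\infty.\tag{2.5}$$

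To check this, note that $\Lambda=y^{2-2r}H^{2\theta-1}$.

- Suppose $\theta\ne1/2$. Each $H$ occurs at most once in $\mathcal D_m$. The terms in (2.5) are thus comparable to distinct terms of a geometric progression with ratio $2^{2\theta-1}\neq1$. They are uniformly bounded by (B), so (2.5) holds.
- Suppose $\theta=1/2$. Then $y\ge\sqrt N$, so (B) forces $r\ge1$. Each $N$ occurs at most twice in $\mathcal D_m$. If $r>1$, the sum in (2.5) is at most $C(m+1)2^{m(2-2r)}$, which is bounded.
- Suppose $(r,\theta)$ is critical, (M) holds and $b_n/a_n$ is bounded. Every $n$ contributing to $\mathcal D_m$ satisfies $n^2a_n\asymp4^m$. Since $na_n$ is nondecreasing, any two such $n$ have a bounded ratio. So $\mathcal D_m$ has boundedly many elements, and (2.5) holds.

Borel–Cantelli, followed by $\delta\to0$, proves the almost sure claims. Finally, in the critical case without further conditions, (2.4) gives for each fixed $N$

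$$\sum_HP(E_{N,H})\le C\sum_{m:\,2^{m+1}>\sqrt N}t_m.$$

This tends to zero, which proves convergence in probability. ∎

The last lemma is deterministic. It explains why one observation may be deleted.

**Lemma 2.3.** *Let $K_i\ge0$ and $x_i\in\mathbb R^p$ be finite families such that $S=\sum K_ix_ix_i^\top$ has smallest eigenvalue at least $\ell>0$.*

*(a) For real $t_i$, the vector $u=S^{-1}\sum K_ix_it_i$ satisfies $\ell|u|^2\le u^\top Su\le\sum K_it_i^2$.*

*(b) Let $\gamma_i\in\mathbb R^p$ satisfy $|\gamma_i|\le\omega$, and put $D=S^{-1}\sum K_ix_ix_i^\top\gamma_i$. If the index $*$ maximizes $|x_i|$, then*

$$|D|\le\omega+2\omega\Big(\ell^{-1}\sum_{i\ne*}K_i|x_i|^2\Big)^{1/2}.$$

*(c) If $p=1$, then $|D|\le\omega$. If $p=2$ and $x_i=(1,w_i)^\top$, then*

$$|D|\le\omega+12\,\omega\,\ell^{-1}\sum_{i\ne*}K_i|x_i|.$$

*Proof.* For (a), apply Cauchy–Schwarz to $u^\top Su=\sum K_i(x_i^\top u)t_i$. For (b), apply (a) to the identity

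$$D-\gamma_*=S^{-1}\sum_{i\ne*}K_ix_i\,x_i^\top(\gamma_i-\gamma_*).\tag{2.6}$$

If $p=1$, then $D$ is a convex combination of the $\gamma_i$.

In the remaining case, put $x_j^\perp=(-w_j,1)^\top$ and $A=\sum_{i\ne*}K_i|x_i|$. The adjugate of $S$ is $\sum_jK_jx_j^\perp x_j^{\perp\top}$, and $|x_j^{\perp\top}x_i|=|w_i-w_j|\le|x_i|+|x_j|$. By (2.6),

$$\det S\cdot|D-\gamma_*|\le2\omega\sum_{i\ne*}\sum_jK_iK_j\big(|x_i||x_j|^2+|x_i|^2|x_j|\big)\le6\omega A\operatorname{tr}S.$$

For the term $j=*$ we used $|x_i|^2|x_*|\le|x_i||x_*|^2$. Since $\det S\ge\ell\operatorname{tr}S/2$, the claim follows. ∎

## 3 Main Consistency Result

We derive the sufficient conditions, show that they are necessary, and then collect the conclusions in Theorem 2. Assume (K) and $K\ge0$. There are two settings:

- the *general model*, where $p\ge2$ and $(r,\theta)=(q/2,\,2\alpha/d)$;
- the *simple model*, where $X=(1,W)^\top$ with $W$ scalar, and $(r,\theta)=(q,\,\alpha/d)$.

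In the general model, (B) is the second condition in (1.3).

**Sufficiency.** Assume (D) and (A). Apply Lemma 2.1 to the constant $1$ and to the entries of $XX^\top1\{|X|\le R_0\}$. The observations with $|X_i|>R_0$ add a positive semidefinite matrix to $S$. Hence, a.s. for large $n$,

$$\lambda_{\min}(S)\ge cnh\quad\text{and}\quad\sum_iK_i\le Cnh\qquad\text{for all }z\in I,\ h\in[a_n,b_n].\tag{3.1}$$

The constants here are nonrandom. On this event,

$$\hat\beta_h(z)-\beta(z)=S^{-1}\sum_iK_iX_i\varepsilon_i+D,\qquad D=S^{-1}\sum_iK_iX_iX_i^\top\{\beta(Z_i)-\beta(z)\}.$$

Fix $R$ and split the first sum into three groups. The first has $|X_i|\le R$. The second has $|X_i|>R$ and $|\varepsilon_i|\ge|X_i|$, so that $|X_i\varepsilon_i|=U_i$. The third has $|X_i|>R$ and $|\varepsilon_i|<|X_i|$, so that $\varepsilon_i^2=U_i$. Use (3.1) for the first two groups and Lemma 2.3(a) for the third. With $\bar U=(nh)^{-1}\sum K_iU_i1\{|X_i|>R\}$, this gives

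$$\Big|S^{-1}\sum_iK_iX_i\varepsilon_i\Big|\le\frac C{nh}\Big|\sum_iK_iX_i\varepsilon_i1\{|X_i|\le R\}\Big|+C\bar U+C\bar U^{1/2}.$$

Lemma 2.1 applies to both averages. The expectation of the first has norm at most $C\mu_R$. By Hölder's and Markov's inequalities, $E\bar U\le CR^{-q(1-1/s)}$. Letting $n\to\infty$ and then $R\to\infty$, we see that the left side tends to zero a.s., uniformly in $z$ and $h$.

To bound $D$, apply Lemma 2.3 to the observations in the window, with $\omega=Ch^{\alpha/d}$ and $\ell=cnh$. For $p=1$ we get $|D|\le Cb_n^{\alpha/d}$. Otherwise

$$|D|\le Cb_n^{\alpha/d}+\begin{cases}C\{T_n(z,h)/y(n,h)\}^{1/2}&\text{in the general model, with }\xi=|X|^2,\\[2pt] C\,T_n(z,h)/y(n,h)&\text{in the simple model, with }\xi=|X|.\end{cases}$$

In both cases $\xi\in\mathcal M_r$. Under (B), Lemma 2.2 therefore gives $\Delta_n\to0$ in probability. It gives $\Delta_n\to0$ a.s. in the cases stated there.

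**Necessity of (A).** In all the examples below, $Z$ is uniform on a large cube containing $J$, with density $f_0$. Fix a closed cube $I_0$ of side $\ell_0$ in the interior of $I$. Let $e_1,\dots,e_p$ be the standard basis. Let $V$ be independent of $Z$ and uniform on $\{e_1,e_1+e_2,\dots,e_1+e_p\}$. For the present step take $X=V$ and $\beta\equiv e_1$. This design has an intercept, and the step does not use $K\ge0$.

Suppose first that $na_n\le c_1\log n$ along a subsequence. Take $f_0\le1/(4c_1)$ and $\varepsilon=0$. There are at least $cn/\log n$ disjoint windows of volume $c_1\log n/n$ centred in $I_0$. For large $n$, each is empty with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some window is empty with probability tending to one. At its centre $\hat\beta_{a_n}=0$. So $P(\Delta_n\ge1)\to1$ along the subsequence.

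Suppose next that $na_n/\log n\to\infty$, that $s<\infty$, and that (A) fails. Choose $n_k$ with $\sum1/n_k\le1$ such that $t_k=n_ka_{n_k}$ is strictly increasing and $t_k\le2^{-k}n_k^{1/s}$. Let $\varepsilon$ be symmetric and independent of $(X,Z)$, with $P(|\varepsilon|=t_k)=1/n_k$ and the remaining mass at zero. Then $E|\varepsilon|^s<\infty$ and (D) holds.

Take $n=n_k$ and $h=a_n$, and fix $u_0$ with $K(u_0)>0$. With probability bounded away from zero, some $i\le n$ has $X_i=e_1$, $Z_i\in I_0$ and $|\varepsilon_i|=t_k$. For the first such $i$, put $z=Z_i+h^{1/d}u_0$, which lies in $I$ for large $k$.

By the bounded case of Lemma 2.1, the total kernel weight of each of the $p$ values of $X$ is $(f_0/p+o(1))nh$, uniformly in $z$. The normal equations then give

$$\hat\beta_h^{(1)}(z)-1=\frac{\sum_jK_j\varepsilon_j1\{X_j=e_1\}}{\sum_jK_j1\{X_j=e_1\}}.$$

Condition on everything except the sign of $\varepsilon_i$. For at least one of the two signs, the numerator has absolute value at least $K(u_0)nh$. Thus $\Delta_n$ does not tend to zero in probability.

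**Necessity of the remaining conditions.** Assume (A). Suppose either that (B) fails, or that $(r,\theta)$ is critical, (M) holds and $b_n/a_n$ is unbounded. We construct counterexamples with $\varepsilon=0$.

*Step 1: the coefficient.* If $\alpha<1$, let $g$ be the Weierstrass function

$$g(t)=\sum_{j\ge0}2^{-j\alpha}\cos(2^{j+1}\pi t^{(1)}/\ell_0).$$

If $\alpha=1$, keep only the term $j=0$. In both cases $g$ is bounded and $\alpha$-Hölder. By orthogonality, for small $u\in\mathbb R^d$,

$$\ell_0^{-d}\int_{I_0}|g(t+u)-g(t)|^2dt=2\sum_j2^{-2j\alpha}\sin^2(2^j\pi u^{(1)}/\ell_0)\ge c|u^{(1)}|^{2\alpha}.$$

When $\alpha<1$, the lower bound comes from the term with $2^j|u^{(1)}|/\ell_0\in(1/4,1/2]$. The integrand is at most $C|u^{(1)}|^{2\alpha}$. So it is at least $c|u^{(1)}|^{2\alpha}/2$ on a subset of $I_0$ whose measure is bounded away from zero.

Choose $\kappa>0$ such that $\{K\ge\kappa\}$ has positive measure. By Steinhaus's theorem, the difference set of $\{K\geq\kappa\}$ contains a cube $[-\rho,\rho]^d$ with $\rho>0$. Define

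$$\Gamma_h=\{(t,t'):t\in I_0,\ |t-t'|_\infty\le\rho h^{1/d},\ |g(t)-g(t')|\ge c_0h^{\alpha/d}\}.$$

For a sufficiently small $c_0>0$, the preceding bound gives $P((Z_1,Z_2)\in\Gamma_h)\asymp h$ as $h\to0$. Moreover, if $h$ is small and $(Z_i,Z_j)\in\Gamma_h$, then some $z\in I$ has $K_i,K_j\ge\kappa$. Indeed, write $Z_j-Z_i=h^{1/d}(v-v')$ with $K(v),K(v')\ge\kappa$, and take $z=Z_i+h^{1/d}v$.

*Step 2: the regressors.* Call $(n_l,h_l)_{l=1}^L$ a *chain* if $h_l\in[a_{n_l},b_{n_l}]$, $n_{l+1}\ge2n_l$, and neither $y(n_l,h_l)$ nor $n_l^2h_l$ depends on $l$. Then $\Lambda$ is also constant along the chain.

There are chains for which $n_1$ and $L\Lambda$ are both arbitrarily large. If (B) fails, take $L=1$. In the critical case, fix any $L$ and take an arbitrarily large $n$ with $b_n\ge4^La_n$. Let the $n_l$ be the $L$ powers of two in $(2^{-L}n,n]$, and set $h_l=n^2a_n/n_l^2$. By (M),

$$a_{n_l}\le h_l\le4^La_n\le b_{n_l}.$$

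Also $y(n_l,h_l)=n\sqrt{a_n}$ and $\Lambda=1$, as required.

Put $M_0=1$ and $w_0=1/4$. At stage $k\ge1$, choose a chain with $L\Lambda\ge4^k(kM_{k-1})^{2q}$, and define

$$M_k=kM_{k-1}\,y^{r/q},\qquad w_k=(Ln_1^2h_1)^{-1/2}.$$

Take $n_1\ge k$ so large that $y>1$ and $w_k\le w_{k-1}/2$. Then

$$w_kM_k^q=(kM_{k-1})^q(L\Lambda)^{-1/2}\le2^{-k}.$$

Let $W$ be independent of $(V,Z)$, with $P(W=M_k)=P(W=-M_k)=w_k$ for $k\ge1$. Split the remaining mass, which is at least $1/2$, equally between $0$ and $1$. Then $E|W|^q<\infty$. For the general and the simple model respectively, set

$$X=V+W\{e_{p-1}+g(Z)e_p\},\qquad\beta=g\,e_{p-1},\tag{3.2}$$

$$X=(1,W)^\top,\qquad\beta=(0,g)^\top.\tag{3.3}$$

With $\varepsilon=0$, both laws satisfy (D), and hence (3.1). For $p\ge3$, the design (3.2) has an intercept.

*Step 3: large pairs occur.* Let $(n,h)$ belong to the chain of stage $k$, so that $n^2w_k^2h=1/L$. Let $\mathcal N$ count the pairs of distinct indices $i,j\in(n/2,n]$ such that

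$$W_i=M_k,\qquad W_j=-M_k,\qquad(Z_i,Z_j)\in\Gamma_h.\tag{3.4}$$

Then $E\mathcal N\asymp1/L$. Separating identical, disjoint and overlapping pairs gives

$$E\mathcal N^2\le E\mathcal N+(E\mathcal N)^2+Cn^3w_k^3h^2\le C/L.$$

Thus $P(\mathcal N>0)\ge(E\mathcal N)^2/E\mathcal N^2\ge c/L$. The $L$ blocks of indices are disjoint. So (3.4) occurs somewhere along the chain with probability at least $1-e^{-c}$.

Next, $P(|W|\ge M_k)\le4w_k$. The probability that three of the first $n$ observations have $|W|\ge M_k$ and share a window of volume $h$ is therefore at most

$$Cn^3w_k^3h^2=CL^{-3/2}h^{1/2}.$$

The sum of these bounds along the chain tends to zero as $k\to\infty$.

Consequently, for large $k$ and with probability bounded away from zero, there exist $(n,h)$ in the chain, $z\in I$ and $i,j\le n$ with the following properties: (3.1) and (3.4) hold, $K_i,K_j\ge\kappa$, and every other observation in the window has $|W|\le M_{k-1}$. We show that $\Delta_n\ge1/2$ on this event when $k$ is large.

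*Step 4: failure in the general model.* Under (3.2), the variable

$$Y-X^\top e_p=g(Z)V^{(p-1)}-V^{(p)}$$

is bounded. Put $u=\hat\beta_h(z)-e_p$. Lemma 2.3(a) and (3.1) give $|u|\le C$ and $u^\top Su\le Cnh$. Since $K_i,K_j\ge\kappa$ and $V$ is bounded,

$$M_k|u^{(p-1)}+g(Z_l)u^{(p)}|\le C\sqrt{nh},\qquad l=i,j.$$

Subtracting, and using (3.4), we obtain

$$|u^{(p)}|\le\frac{C\sqrt{nh}}{M_kh^{\alpha/d}}=\frac{C\sqrt y}{M_k}\le\frac Ck.$$

Thus $\hat\beta_h^{(p)}(z)\ge1/2$ for large $k$, whereas $\beta^{(p)}(z)=0$.

*Step 5: failure in the simple model.* Under (3.3), suppose that $|\hat\beta_h(z)-\beta(z)|\le1$. Write $\hat\varepsilon_l=Y_l-X_l^\top\hat\beta_h(z)$. For $l\ne i,j$ in the window, $|\hat\varepsilon_l|\le CM_{k-1}$. The normal equations $\sum K_l\hat\varepsilon_l=0$ and $\sum K_lW_l\hat\varepsilon_l=0$ therefore imply

$$|K_i\hat\varepsilon_i\pm K_j\hat\varepsilon_j|\le CM_{k-1}nh$$

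for both signs. Hence $|\hat\varepsilon_i|+|\hat\varepsilon_j|\le CM_{k-1}nh$. On the other hand,

$$\hat\varepsilon_i+\hat\varepsilon_j=M_k\{g(Z_i)-g(Z_j)\}-2\hat\beta_h^{(1)}(z).$$

It follows that $M_k\le CM_{k-1}y$. For large $k$ this contradicts $M_k=kM_{k-1}y$.

In both models, then, $P(\sup_{n\ge k}\Delta_n\ge1/2)$ stays bounded away from zero, so almost sure convergence fails. If (B) fails, each chain consists of a single pair, so convergence in probability fails too.

We have proved the following result.

**Theorem 2.** *Assume (K) with $K\ge0$. Let $0<a_n\le b_n\to0$, and fix $q>0$, $1<s\le\infty$ and $0<\alpha\le1$. Let $\mathcal P$ be the class of all laws in (1.1) that satisfy (D) and have one of the following forms.*

| Regressors | $\Lambda(n,h)$ in (B) | Critical case |
|---|---|---|
| Unrestricted, $p\ge2$ | $n^{2-q}h^{1-q+2q\alpha/d}$ | $q=2,\ d=4\alpha$ |
| $X^{(1)}\equiv1$, $p\ge3$ | $n^{2-q}h^{1-q+2q\alpha/d}$ | $q=2,\ d=4\alpha$ |
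| $X^{(1)}\equiv1$, $p=2$ | $n^{2-2q}h^{1-2q+2q\alpha/d}$ | $q=1,\ d=2\alpha$ |

1. *$\Delta_n\to0$ in probability for every law in $\mathcal P$ if and only if (A) and (B) hold.*
2. *Outside the critical case, $\Delta_n\to0$ a.s. for every law in $\mathcal P$ if and only if (A) and (B) hold.*
3. *In the critical case, assume (M). Then $\Delta_n\to0$ a.s. for every law in $\mathcal P$ if and only if (A) holds and $\sup_nb_n/a_n<\infty$.*

*For $p=1$, either mode of convergence holds for every law satisfying (D) if and only if (A) holds.*

Necessity refers to the whole class: a particular law may be consistent on a larger range. When (A) holds, the counterexamples have no noise, and for $\alpha=1$ their coefficients are infinitely differentiable.

For example, take unrestricted regressors with $p\ge2$, $q=2$ and $\alpha=1$, so that $\Lambda=h^{4/d-1}$. For $d\le3$, condition (A) alone gives strong consistency. For $d=4$ it gives weak consistency, but under (M) strong consistency over the class also requires $b_n/a_n$ to be bounded. For $d\ge5$, every deterministic bandwidth sequence tending to zero fails for some law in the class.

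Nonnegativity of $K$ was used in (3.1) and Lemma 2.3. For signed kernels, Lemma 2.1 still gives the exact range under the moment conditions of Escanciano and Jacho-Chávez (2009).

**Corollary 3.** *Assume (K), and let $0<a_n\le b_n\to0$ and $1<s\le\infty$. Consider the laws with $E[X\varepsilon\mid Z]=0$ and $|X|^2+|XY|\in\mathcal M_s$ for which, on $J$, the density $f_Z$ is continuous and positive, $E[XY\mid Z=z]$ is continuous, and $E[XX^\top\mid Z=z]$ is continuous and positive definite. Take $\beta(z)=E[XX^\top\mid Z=z]^{-1}E[XY\mid Z=z]$ on $J$. Then $\Delta_n\to0$ a.s. for every such law if and only if (A) holds.*

*Proof.* Under (A), Lemma 2.1 and uniform continuity show that $S/(nh)$ and $\sum K_iX_iY_i/(nh)$ converge a.s., uniformly in $z$ and $h$, to $f_Z(z)E[XX^\top\mid Z=z]$ and $f_Z(z)E[XY\mid Z=z]$. The first limit has a bounded inverse on $I$, which proves sufficiency. The examples used for the necessity of (A) belong to this class and allow signed kernels. ∎

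Thus the lower bandwidth $(\log n/n)^{1-2/s}$, available for $s>2$, improves to $n^{-(1-1/s)}$ for every finite $s>1$. In the bounded case, the condition $na_n/\log n\to\infty$ used in the proof of Escanciano and Jacho-Chávez cannot be relaxed to the endpoint $a_n=c\log n/n$, with arbitrary $c>0$, that appears in their statement.

Finally, let $\hat h_n(z)$ be a data-driven bandwidth, possibly local. If a.s. $\hat h_n(z)\in[a_n,b_n]$ for all $z\in I$ and all large $n$, then the almost sure parts of Theorem 2 give

$$\sup_{z\in I}|\hat\beta_{\hat h_n(z)}(z)-\beta(z)|\to0\quad\text{a.s.}$$

If the inclusion holds with probability tending to one, part 1 gives convergence in probability. This covers cross-validation restricted to $[a_n,b_n]$.

For rule-of-thumb and plug-in bandwidths, let $a_n$ and $b_n$ be constant multiples of $n^{-d/(d+4)}$, and take $\alpha=1$. The conditions of Theorem 2 become

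$$s\ge\frac{d+4}4,\qquad q\ge\frac{d+8}6\ \text{ (general model)},\qquad q\ge\frac{d+8}{10}\ \text{ (simple model)}.$$

At these bandwidths the earlier theorem requires more than $d+4$ moments of $X$. For $d=1$, the requirement falls from more than five moments to exactly $3/2$, and to exactly $9/10$ in the simple model. The latter admits an intercept together with a Cauchy regressor.

## References

Chamberlain, G. and E. E. Leamer (1976). Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society B* 38, 73–84.

Dony, J. and U. Einmahl (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *IMS Collections* 5, 308–325.

Dony, J., U. Einmahl and D. M. Mason (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. *Austrian Journal of Statistics* 35, 105–120.

Einmahl, U. and D. M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics* 33, 1380–1403.

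Escanciano, J. C. and D. Jacho-Chávez (2009). Uniform in bandwidth consistency of smooth varying coefficient estimators. *Economics Bulletin* 29, 1889–1895.

Fuk, D. Kh. and S. V. Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16, 643–660.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré B* 37, 503–522.

Hastie, T. and R. Tibshirani (1993). Varying-coefficient models. *Journal of the Royal Statistical Society B* 55, 757–796.

Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* 2015, 12991–13008.

Li, Q., C. J. Huang, D. Li and T.-T. Fu (2002). Semiparametric smooth coefficient models. *Journal of Business and Economic Statistics* 20, 412–422.

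Mack, Y. P. and B. W. Silverman (1982). Weak and strong uniform consistency of kernel regression estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 405–415.

Mori, T. (1976). The strong law of large numbers when extreme terms are excluded from sums. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 189–194.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.

Phillips, P. C. B. and Y. Wang (2023). When bias contributes to variance: true limit theory in functional coefficient cointegrating regression. *Journal of Econometrics* 232, 469–489.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Inventiones Mathematicae* 126, 505–563.

Varron, D. and I. Van Keilegom (2012). Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.
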